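# Connected k-matchings and degree-constrained trees in Monge matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Monge costs still help when a degree-constrained subgraph must also be connected. For complete bipartite graphs with a Monge cost matrix we prove three results. (A) A minimum weight connected binary $k$-matching can be found in polynomial time, with $k\ge2$ part of the input. Adding $n-1$ inequalities to the $k$-matching linear program gives an exact relaxation. (B) A minimum weight spanning tree with prescribed degrees can be found in linear time. (C) Polynomial time suffices for spanning trees with arbitrary degree bounds or degree costs, for connected transportation plans (where parallel edges are allowed), and for longest paths between any two vertices. The results on minimum spanning trees extend to complete graphs with a symmetric Monge matrix.

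*Keywords:* Monge matrix; Connected factor; $k$-matching; Degree-constrained spanning tree; Longest path

## 1. Introduction

An $n\times m$ matrix $C$ is a *Monge matrix* if

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{whenever } i<r,\ j<s. \tag{1}$$

Input matrices are integral, and their entries may have either sign. We view $C$ as the weight matrix of the complete bipartite graph on the rows $V=\{v_1,\dots,v_n\}$ and the columns $W=\{w_1,\dots,w_m\}$. Since $(-c_{i,m+1-j})$ is again Monge, our bipartite algorithms also solve the maximization versions.

Inequality (1) says that two crossing edges can be uncrossed without raising the weight. This is why the north-west corner rule solves Monge transportation problems [10]. Pferschy, Rudolf and Woeginger [12] used the same exchange for two further problems: minimum weight binary $k$-matchings, and longest paths from $v_1$ to $v_n$. In the first problem the degrees may be large, but connectivity is not required. In the second the solution is connected, but its degrees are at most two.

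*Do these problems remain easy if the $k$-matching has to be connected, or if the path is allowed to branch?* The obstacle is that uncrossing preserves degrees but can destroy connectivity. We show that the answer is yes in both cases.

### 1.1. Connected k-matchings

For $k=2$ this is the bipartite travelling salesman problem, which is NP-hard for general costs. Its Monge case is solved by the shoelace tour of Halton [9] and Misiurewicz [11]. For larger $k$, approximation algorithms for connected factors are known in metric graphs [4]. We know of no earlier result on the Monge case with $k\ge3$.

We give a linear program that solves this case for every $k\ge2$. One ingredient is the patching of neighbouring components by an adjacent interchange, an idea of Gilmore and Gomory [7]. The new point is that the patching cost is affine on a suitable face of the $k$-matching polytope.

### 1.2. Spanning trees with prescribed degrees

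This problem contains the Hamiltonian path problem. For symmetric Monge matrices, Supnick [14] showed that one fixed tour is always optimal. Çela, Deineko and Woeginger [3] compute shortest Hamiltonian paths with given ends in the larger class of Demidenko matrices. For branching trees, the closest result we know is from extremal graph theory. If the weight of an edge is a symmetric supermodular function of the *degrees* of its ends, then the breadth-first greedy tree has maximum weight among the trees with a given degree sequence [5, 15]. In our terms, the degrees there are sorted in the Monge order.

We allow the degrees in any order. For bipartite graphs we obtain a linear time algorithm. For complete graphs we show that one tree, depending only on the degrees, has minimum weight for all symmetric Monge matrices.

### 1.3. Degree costs, transportation plans and paths

For general weights, the algorithm of Singh and Lau [13] attains the optimal weight of a degree-bounded spanning tree, but may exceed each bound by one. Exact algorithms are known for bounds confined to a stable set [2], for tree metrics [6], and for structurally restricted graphs [1].

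For Monge weights we solve the problem exactly, even if each vertex has its own arbitrary cost function on its degree. The same dynamic program handles connected transportation plans. It also removes two restrictions from the longest path result of [12], namely nonnegative weights and the ends $v_1,v_n$, at the price of a larger polynomial running time.

### 1.4. Organization of the paper

Connected $k$-matchings are the subject of Section 2. Section 3 proves two exchange lemmas and applies them to trees with prescribed degrees. Section 4 builds the dynamic program on these lemmas.

## 2. Connected binary k-matchings

Let $m=n$ and $2\le k\le n$.

**Connected $k$-Matching Problem**

Find a set of entries of $C$ of minimum weight that has exactly $k$ entries in each row and column and forms a connected graph on $V\cup W$.

Let $P$ be the polytope of matrices $x$ with $0\le x_{ij}\le1$ and all row and column sums equal to $k$. By total unimodularity, its vertices are the $k$-matchings. For $1\le p,q<n$ put

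$$E_{pq}(x)=\sum_{i\le p,\ j\le q}x_{ij},\qquad t_p(x)=kp-E_{pp}(x)=\sum_{i\le p<j}x_{ij}=\sum_{j\le p<i}x_{ij}.$$

A $k$-matching $M$ *splits at* $p$ if $t_p(M)=0$, that is, if $\{v_1,\dots,v_p,w_1,\dots,w_p\}$ is a union of components. A connected $k$-matching does not split, so our problem has the relaxation

$$\min\{c\cdot x:\ x\in P,\ \ t_p(x)\ge1\ \text{ for } 1\le p<n\}. \tag{2}$$

We use the familiar densities $d_{pq}=c_{p,q+1}+c_{p+1,q}-c_{pq}-c_{p+1,q+1}\ge0$ (see [8]). They satisfy $c_{ij}=c_{in}+c_{nj}-c_{nn}-\sum_{p\ge i,\,q\ge j}d_{pq}$. Hence on $P$ the weight $c\cdot x$ is a constant minus $\sum d_{pq}E_{pq}(x)$.

In the next three lemmas we assume that all $d_{pq}$ are positive. We replace the extra constraints of (2) by penalties and define, for $x\in P$,

$$\begin{aligned}G(x)&=c\cdot x+\sum_p d_{pp}\max\{0,\,1-t_p(x)\}\\&=\text{const}-\sum_{p\ne q}d_{pq}E_{pq}(x)+\sum_p d_{pp}\max\{1,\,t_p(x)\}.\end{aligned} \tag{3}$$

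To *uncross* $x$ at rows $i<r$ and columns $j<s$ means to move some $\varepsilon>0$ from $x_{is},x_{rj}$ to $x_{ij},x_{rs}$, staying in $P$. This raises $E_{pq}$ by $\varepsilon$ on the rectangle $i\le p<r$, $j\le q<s$, and changes no other $E_{pq}$. By (3), it strictly decreases $G$ whenever the rectangle contains a pair $(p,q)$ with $p\ne q$.

**Lemma 2.1.** *Let $x$ minimize $G$ on $P$, and let $\Phi$ be the smallest face of $P$ containing $x$.*

(i) *If a vertex of $\Phi$ splits at $p$, then $t_p(y)=y_{p,p+1}$ for all $y\in\Phi$, and $t_p(x)<1$.*

(ii) *Every point of $\Phi$ minimizes $G$.*

**Proof.** The face $\Phi$ consists of those $y\in P$ that agree with $x$ wherever $x$ is $0$ or $1$.

(i) Let the vertex $M$ split at $p$. Then $x$ is positive on all entries of $M$, and $x_{is}<1$ whenever $i\le p<s$. Suppose that $x_{is}>0$ for some $i\le p<s$ with $(i,s)\ne(p,p+1)$.

Assume first that $s>p+1$. The $k$ entries of $M$ in column $p+1$ lie in rows $r>p$. Column $s$ of $x$ has sum $k$ and $x_{is}>0$, so $x_{rs}<1$ for one of these rows. Also $x_{r,p+1}>0$ and $x_{i,p+1}<1$. We can therefore uncross at rows $i,r$ and columns $p+1,s$. The rectangle contains $(p,p+1)$, so $G$ decreases, a contradiction.

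Otherwise $i<p$. The $k$ entries of $M$ in row $p$ lie in columns $j\le p$, and $x_{ij}<1$ for one of these columns. We can uncross at rows $i,p$ and columns $j,s$. The rectangle contains $(p-1,p)$, again a contradiction.

Thus all $x_{is}$ with $i\le p<s$ vanish, except possibly $x_{p,p+1}<1$. This gives (i).

(ii) Fix $p$. If no vertex of $\Phi$ splits at $p$, then $t_p\ge1$ throughout $\Phi$. Otherwise $t_p\le1$ throughout $\Phi$, by (i). In both cases $\max\{1,t_p\}$ is affine on $\Phi$. So $G$ is affine on $\Phi$. It takes its minimum at the relative interior point $x$, and is therefore constant on $\Phi$. □

**Lemma 2.2.** *Some $k$-matching without splits minimizes $G$ on $P$.*

**Proof.** By Lemma 2.1, some $k$-matching minimizes $G$. Choose such an $M$ with as few splits as possible, and suppose that it splits at $p$.

We claim that $(p,p)\in M$. If not, row $p$ has $k\ge2$ entries to the left of column $p$, and hence an entry $(p,j)$ with $j\le p-2$. Column $p$ has $k$ entries above row $p$, while column $j$ has at most $k-1$. So there is an $i<p$ with $(i,p)\in M$ and $(i,j)\notin M$. Uncrossing at rows $i,p$ and columns $j,p$ decreases $G$, since the rectangle has at least two columns. This proves the claim. Reversing the order of the rows and of the columns shows that $(p+1,p+1)\in M$ as well.

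Replace $(p,p),(p+1,p+1)$ by $(p,p+1),(p+1,p)$. Among the quantities in (3), only $t_p$ changes, from $0$ to $1$. So $G$ is unchanged and there is one split fewer, a contradiction. □

**Lemma 2.3.** *Every integral optimal solution $M$ of (2) is connected.*

**Proof.** A $k$-regular bipartite graph has no bridge. Indeed, counting the edges on one side of a bridge would give $ka-1=kb$ for integers $a,b$.

Suppose that two edges from different components of $M$ cross, that is, they are $(i,s)$ and $(r,j)$ with $i<r$ and $j<s$. Then $(i,j),(r,s)\notin M$, and uncrossing gives a strictly lighter $k$-matching $M'$. Neither removed edge is a bridge, so the two components merge. Every union of components of $M'$ is thus a union of components of $M$. Hence $M'$ does not split, contrary to the optimality of $M$.

So, of two edges in different components, one precedes the other in both row and column. Edges with a common end have the same position relative to any edge of another component. Hence the components themselves are linearly ordered. The first has vertex set $\{v_1,\dots,v_p,w_1,\dots,w_q\}$, and $p=q$ by regularity. Since $M$ does not split, $p=n$. □

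**Theorem 2.4.** *Let $C$ be an $n\times n$ Monge matrix and let $2\le k\le n$. The value of (2) equals the minimum weight of a connected $k$-matching, and such a matching can be found in polynomial time. If all densities are positive, then every optimal vertex of (2) is a connected $k$-matching.*

**Proof.** Let all densities be positive. On the feasible region of (2) we have $G(x)=c\cdot x$, and by Lemma 2.2 this region contains a minimizer of $G$ on $P$. Hence an optimal vertex $x$ of (2) minimizes $G$ on $P$. By Lemma 2.1(i), no vertex of its face $\Phi$ splits. So $x$ is a convex combination of $k$-matchings feasible for (2). Being a vertex, it equals one of them, and it is connected by Lemma 2.3.

In general, apply this to the matrix $(c_{ij}-\varepsilon ij)$, whose densities are $d_{pq}+\varepsilon$. Letting $\varepsilon\to0$ proves the equality of the values. For $\varepsilon=n^{-4}$, the perturbations of two $k$-matchings differ by less than one. An optimal vertex of the perturbed program is then an optimal connected $k$-matching for the integral matrix $C$, and linear programming finds one in polynomial time. □

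**Remark 2.5.** For fixed $k$ the problem is solvable in $O(n)$ time. The proof of [12, Observation 3.2] shows that any entry of a $k$-matching with $|i-j|\ge2k$ can be uncrossed with another entry. This would decrease $G$, so the optimum for the perturbed matrix has no such entry. It remains to run the dynamic program of [12, Section 3] on the perturbed matrix, discarding after row $p$ the states with $t_p=0$.

## 3. Spanning trees with prescribed degrees

It is convenient to prove the exchange lemmas for a more general problem.

**Connected Transportation Problem**

Given positive integers $b(u)$ for $u\in V\cup W$, find a connected bipartite multigraph on $V\cup W$ of minimum weight in which every $u$ has degree $b(u)$.

We assume that a solution exists. If the degrees on each side sum to $n+m-1$, the solutions are exactly the spanning trees with these degrees.

Vertices on the same side are compared by index. For $x\le x'$ on one side and $y\le y'$ on the other, a *swap* replaces the edges $xy',x'y$ by $xy,x'y'$. It preserves degrees and does not increase the weight. It also preserves connectivity if, after the two old edges are deleted, $x$ is still connected to $x'$ or $y$ is still connected to $y'$.

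We build a multiset $F$ of edges, starting from the empty one. Call $F$ *good* if it is contained in an optimal solution. A vertex $u$ has $r(u)=b(u)-\deg_F(u)$ *stubs*. At each stage the vertices $v_p,\dots,v_n,w_q,\dots,w_m$ are *remaining* and all others are *scanned*. Initially $p=q=1$. We maintain the following invariant.

> Every component of $F$ contains exactly one remaining vertex, except for at most one component $K$, the *core*, which contains none. Scanned vertices outside the core have no stubs.

**Lemma 3.1.** *Let $F$ be good. Suppose that the core has exactly one stub, at $x$, or that there is no core and $r(x)=1$ for some $x\in\{v_p,w_q\}$. If $F$ has at least three components, then the side opposite to $x$ has a first remaining vertex $y$ with $r(y)\ge2$, and $F+xy$ is good.*

**Proof.** Let $T\supseteq F$ be optimal and let $xy'\in T-F$. Then $r(y')\ge2$, for otherwise the $F$-components of $x$ and $y'$ would together form a component of $T$. So $y$ exists and $y\le y'$. If $y<y'$, take a path in $T$ from $y$ to $y'$. It avoids $xy'$, which is the only edge leaving the $F$-component of $x$. Since $r(y)\ge2$, it also avoids some edge $x'y\in T-F$. We have $x\le x'$, because $x$ is the first vertex with a stub on its side. Now swap $xy'$ and $x'y$. □

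**Lemma 3.2.** *Let $T\supseteq F$ be optimal, and let the core $K$ have at least two stubs. Let $v_i$ and $w_j$ be the first row and the first column of $K$ with a stub, where these exist.*

(i) *If $T-F$ has an edge inside $K$, then $F+v_iw_j$ is good.*

(ii) *Suppose that it has no such edge. If $K$ has at least two stubs in $V$, or if it has one stub in $V$ and $r(w_q)\ge2$, then $F+v_iw_q$ is good. The same holds with rows and columns interchanged.*

(iii) *In the remaining case, $K$ has one stub on each side and $r(v_p)=r(w_q)=1$. Then $F+v_iw_q$ or $F+v_pw_j$ is good.*

**Proof.** (i) Let $x'y\in T-F$ lie inside $K$, with $y\in W$, and let $v_iy'\in T-F$. If $y'\notin K$, then $y<y'$, and we swap these two edges. So we may assume that $T-F$ has an edge $v_iy$ inside $K$. If $y\ne w_j$, swap it with an edge of $T-F$ at $w_j$. Both swaps preserve connectivity, because $K$ is connected in $F$.

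(ii) Let $e=v_iw_s\in T-F$. We may assume $s>q$. Since $w_q$ is the only vertex with stubs in its $F$-component, any path from $w_q$ that leaves this component starts with an edge of $T-F$.

*Case 1: $T-e$ contains a path from $w_q$ to $K$.* Swap $e$ with the first edge $xw_q$ of this path. Here $x\ge v_i$, and $x$ stays connected to $v_i$. The new optimal solution contains $v_iw_q$. Note that this case uses no assumption on the numbers of stubs.

*Case 2: there is no such path.* Then $e$ is a bridge, and the component $X$ of $T-e$ not containing $K$ contains both $w_s$ and $w_q$. Let $Q$ be a path in $X$ from $w_q$ to $w_s$. If $r(w_q)\ge2$, swap $e$ with an edge of $T-F$ at $w_q$ that is not on $Q$, and we are done.

Otherwise $K$ has a second stub in $V$, used by an edge $e'=x'y'$. Its end $y'$ is remaining and outside $X$, so $y'>w_q$. The first edge $xw_q$ of $Q$ has $x$ remaining, so $x>x'$. Swap $e'$ and $xw_q$. The vertex $x$ stays connected to $x'$ through $Q$, $e$ and $K$. The new optimal solution contains both $e$ and $x'w_q$, so Case 1 applies to it.

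(iii) Let $v_iw_s$ and $v_tw_j$ be the two edges of $T-F$ at $K$. We may assume that $s>q$, that $t>p$, and that Case 1 fails for both edges. They are then bridges, and they cut off disjoint parts $X\ni w_s,w_q$ and $Y\ni v_t,v_p$. Let $v_gw_q$ and $v_pw_h$ be the unique edges of $T-F$ at $w_q$ and $v_p$. The vertices $v_g\in X$ and $w_h\in Y$ are remaining, so $g>p$ and $h>q$. Replace

$$v_iw_s,\ v_gw_q,\ v_pw_h\qquad\text{by}\qquad v_iw_q,\ v_pw_s,\ v_gw_h .$$

The degrees are unchanged. The pendant $F$-components of $w_q$ and $v_p$ are reattached, and the rest of $X$ is joined to the rest of $Y$ by $v_gw_h$. So the result is connected. Its weight is no larger, as we see by adding

$$c_{pq}+c_{gh}\le c_{ph}+c_{gq}\qquad\text{and}\qquad c_{iq}+c_{ps}\le c_{is}+c_{pq}.\qquad\square$$

The lemmas lead to the following *scan*, which continues until no stubs are left.

- **Step A.** There is a single stub at $x$, as in Lemma 3.1. If $F$ has two components, add the only possible last edge. Otherwise add $xy$, and scan $x$ if it was remaining. There is now no core.
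- **Step B.** There is no core and $r(v_p),r(w_q)\ge2$. Add $v_pw_q$ and scan both ends. Their component becomes the core.
- **Step C.** The core has at least two stubs. Add one of $v_iw_j$, $v_iw_q$, $v_pw_j$, and scan $w_q$ or $v_p$ if it is used.

All steps preserve the invariant. Step B keeps $F$ good: declare $v_p$ scanned and apply Lemma 3.2(ii) to its component. Hence *suitable choices in Step C produce an optimal solution*. For trees, these choices can be made on the spot.

**Theorem 3.3.** *For an $n\times m$ Monge matrix with constant time access to its entries, a minimum weight spanning tree with prescribed degrees can be found in $O(n+m)$ time.*

**Proof.** Case (i) of Lemma 3.2 cannot occur in a tree, so only case (iii) needs a decision. If $F$ has three components, the edges $v_iw_q$ and $v_pw_j$ are both forced. Otherwise, apply Lemma 3.1 twice after whichever of the two edges is good. The second application is valid because two vertices on the same side remain, so a third component must exist. It follows that there are a first remaining row $v_t$ and a first remaining column $w_s$ with at least two stubs, and that adding one of the triples

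$$\{v_iw_q,\ v_tw_j,\ v_pw_s\},\qquad\{v_pw_j,\ v_iw_s,\ v_tw_q\}$$

keeps $F$ good. Both triples leave no core, the same remaining vertices and the same stubs. They therefore have the same completions, and we take the lighter triple.

On each side we keep pointers to the first vertex with a stub, the first remaining vertex, and the first remaining vertex with at least two stubs. We also count the components and the stubs of the core on each side. The pointers only move forward, so the total time is linear. □

For a complete graph on $u_1,\dots,u_n$ with a symmetric weight matrix, no decision arises at all.

**Theorem 3.4.** *For every degree sequence of a tree on $u_1,\dots,u_n$, one tree with these degrees has minimum weight for all symmetric Monge matrices simultaneously. It can be constructed in $O(n)$ time.*

**Proof.** Let both sides be the set $\{u_1,\dots,u_n\}$. A swap still does not increase the weight, and the criterion for connectivity is unchanged. A connected result has $n-1$ edges and is thus a tree. The proofs of Lemma 3.1 and Lemma 3.2(ii) apply as written, and the latter now covers every core with at least two stubs. In Step B we just scan the first remaining vertex, without adding an edge. The resulting scan never consults $C$. □

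**Remark 3.5.** (1) For nonincreasing degrees, Theorem 3.4 gives the greedy tree of [5, 15].

(2) In the bipartite case, comparisons cannot be avoided. Take the degrees $(2,1,2)$ on both sides. The four vertices of degree two must induce a path, so every tree contains $v_1w_3$ or $v_3w_1$, and either edge can be avoided. The two matrices with a single nonzero entry, $c_{13}=1$ or $c_{31}=1$, are Monge. No tree is optimal for both.

## 4. Degree costs, transportation plans and paths

We now let the algorithm choose the degrees.

**Degree Cost Problem**

Given functions $f_u:\{1,\dots,\Delta\}\to\mathbb Z\cup\{\infty\}$, minimize $c(T)+\sum_u f_u(\deg_T u)$, either over all spanning trees $T$ or over all connected spanning multigraphs $T$. Degrees outside $\{1,\dots,\Delta\}$ cost $\infty$.

Degree bounds and lists of permitted degrees are special cases. The core may have stubs at many vertices, so we cannot store them all. Instead, we fix the degree of a vertex only when a pointer passes it. To *charge* $u$ at $a$ means to pay $f_u(a)$.

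A state is a tuple $(p,q;i,\alpha;j,\beta)$ with $0\le\alpha,\beta\le\Delta$, labelled *peeling* or *growing*. As before, $v_p$ and $w_q$ are the first remaining vertices. The charged vertices are exactly those before $v_i$ and $w_j$. The state describes the graph built so far as follows.

- *Peeling* ($p\le i$, $q\le j$). Every component contains exactly one remaining vertex. The vertices $v_i,w_j$ have degrees $\alpha,\beta$, and later vertices are isolated. Scanned vertices were charged at their present degree. Charged remaining vertices were charged at their present degree plus one.
- *Growing* ($i\le p$, $j\le q$). The scanned vertices form one component, and the remaining ones are isolated. Charged vertices were charged at their present degree. If scanned, $v_i$ and $w_j$ have degrees $\alpha$ and $\beta$, and later scanned vertices have degree one. If $i=p$ then $\alpha=1$, and if $j=q$ then $\beta=1$.

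Each of the following moves may also be used with rows and columns interchanged. Adding an edge costs its weight. In a peeling state the moves are:

- **(M1)** If $i\le n$, charge $v_i$ at $\alpha+1$, increment $i$ and set $\alpha=0$.
- **(M2)** If $p<i$ and $j\le m$, add $v_pw_j$ and increment $p$ and $\beta$.
- **(M3)** If $p=i\le n$ and $q=j\le m$, add $v_pw_q$, increment $p,q,\alpha,\beta$ and switch to growing.

In a growing state the moves are:

- **(M4)** If $i<p$, charge $v_i$ at $\alpha$, increment $i$ and set $\alpha=1$.
- **(M5)** If $i<p$ and $q\le m$, add $v_iw_q$ and increment $q$ and $\alpha$.
- **(M6)** If $i<p$ and $j<q$, add $v_iw_j$ and increment $\alpha$ and $\beta$. This move is omitted in the tree version.
- **(M7)** If $i<p$ and $j=q$, choose $s$ with $q\le s\le m$ and add $v_iw_s$. Charge $v_i$ at $\alpha+1$, and charge $v_{i+1},\dots,v_{p-1},w_q,\dots,w_{s-1}$ at $1$. Go to the peeling state $(p,q;p,0;s,1)$.

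A *run* leads from the peeling state $(1,1;1,0;1,0)$ to the growing state with $i=p=n+1$ and $j=q=m+1$.

**Lemma 4.1.** *The minimum cost of a run equals the optimum of the Degree Cost Problem.*

**Proof.** Each move preserves the description of the states. A run therefore builds a connected spanning multigraph and charges each vertex once, at its final degree. Without (M6), every added edge joins two components, so the result is a tree.

Conversely, take the degrees of an optimal solution and a scan that produces a lightest solution with these degrees. We imitate the scan by a run. While the scan is in progress, the run will satisfy two conditions:

- If there is no core, the state is peeling, $i\le n$, $j\le m$, and every charged remaining vertex has exactly one stub.
- If there is a core, the state is growing and no charged vertex has a stub.

Suppose there is no core. If Step A adds an edge $v_pw_s$ that is not the last one, then $j\le s$, since $w_s$ has at least two stubs. Use (M1) until $j=s$ and $i>p$. This passes only vertices with one stub. Then use (M2). A row still remains, because $w_s$ keeps a stub, so $i\le n$. The case $x=w_q$ is symmetric. In Step B neither $v_p$ nor $w_q$ is charged, so (M3) applies. For a last edge we have $p=i=n$ and $q=j=m$, so (M3) applies again.

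Suppose there is a core. Use (M4) to advance $i$ and $j$ to the first scanned vertices with stubs, or to $p$ and $q$ if there are none. Step C is now (M5) or (M6), and (M6) is not needed for a tree. Step A is (M5) for the last edge and (M7) otherwise. After (M7), the charged remaining vertices have one stub each. Both sides still have remaining vertices, since the remaining end of the new edge keeps a stub.

When no stubs are left, (M4) completes the run. □

**Theorem 4.2.** *For an $n\times m$ Monge matrix, both versions of the Degree Cost Problem can be solved in $O(n^2m^2\Delta^2)$ time. For a complete graph with a symmetric $n\times n$ Monge matrix, the tree version can be solved in $O(n^3\Delta)$ time.*

**Proof.** Every move increases the pair $(p+q+i+j,\ \alpha)$ lexicographically, so the state graph is acyclic. It has $O(n^2m^2\Delta^2)$ states, each with $O(1)$ moves other than (M7). There are $O(n^2m^2\Delta)$ moves of type (M7), since $j=q$ forces $\beta=1$. Their charges can be read from precomputed interval sums. A shortest path computation and Lemma 4.1 give the first claim.

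For complete graphs we use states $(p;i,\alpha)$ with the same meaning. Moves (M1) and (M4) are unchanged, and (M6) is omitted. The other moves become:

- (M2) adds $u_pu_i$ if $p<i\le n$, and (M5) adds $u_iu_p$ if $i<p\le n$. Both increment $p$ and $\alpha$.
- (M3) applies if $p=i\le n$. It increments $p$ and switches to growing, without adding an edge.
- (M7) adds $u_iu_s$ for $i<p\le s\le n$. It charges $u_i$ at $\alpha+1$ and $u_{i+1},\dots,u_{s-1}$ at $1$, and leads to the peeling state $(p;s,1)$.

The proof of Lemma 4.1 now imitates the scan of Theorem 3.4. The only change concerns a last edge added without a core: we use (M1) if $i=p$, then (M2) and (M3). There are $O(n^2\Delta)$ states, each with $O(n)$ moves. □

For prescribed degrees, the dependence on $\Delta$ can be removed.

**Corollary 4.3.** *For Monge matrices, the Connected Transportation Problem is solvable in polynomial time, even if the degrees are encoded in binary.*

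**Proof.** Let $N=n+m-1$, and let $A_i$ and $B_j$ be the partial sums of the row and column degrees. The north-west corner solution is

$$z_{ij}=\max\{0,\ \min(A_i,B_j)-\max(A_{i-1},B_{j-1})\}.$$

It has minimum weight among all multigraphs with these degrees [10]. Let $T$ be an optimal connected solution and $S$ a spanning tree of $T$. We may replace $T-S$ by the north-west corner solution for its own degrees. Its partial sums fall short of $A_i$ and $B_j$ by amounts between $0$ and $N$. Hence $T-S$ contains $z'_{ij}=\max\{0,z_{ij}-N\}$ copies of each edge $v_iw_j$, and $T-z'$ is still connected. It therefore suffices to fix $z'$ and solve the problem for the residual degrees. These are at most $N^2$, so Theorem 4.2 applies. □

**Corollary 4.4.** *In a complete bipartite graph with Monge weights of arbitrary sign, a longest simple path between any two given vertices can be found in polynomial time.*

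**Proof.** Reverse the columns and negate the weights, so that we seek a shortest simple path. Permit degree one at the two ends and degree two elsewhere. An optimal path solves the tree version for the submatrix on its own vertices. So some optimal path is built by a run on a submatrix.

We let the run choose this submatrix as it proceeds. On each side, the vertices beyond the larger of the two pointers are untouched. When that pointer is initialized or advanced, we allow it to jump over vertices other than the two ends, and these vertices are omitted. The state must then also list the retained vertices strictly between the two pointers of each side. In (M7) this list is chosen together with $s$.

In a run that builds a path, at most two vertices are ever listed. In a growing state they are ends of the subpath formed by the scanned vertices. In a peeling state they are ends of the subpath formed by the edges still to be added. Hence the numbers of states and moves remain polynomial. □

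**Remark 4.5.** With parallel edges allowed, Corollary 4.3 covers every degree sequence. Without them, Theorems 2.4 and 3.3 cover regular sequences and the sequences of trees. We do not know whether a lightest connected *simple* subgraph with an arbitrary degree sequence can be found in polynomial time for Monge weights.
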